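\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\M{{\mathcal M}}
\def\E{{\mathcal E}}
\def\II{{\mathcal I}}
\def\K{{\mathcal K}}
\def\Sh{{\mathcal S}}
\def\Met{{\mathcal R}}
\def\Po{{\mathcal P}}
\def\HH{{\mathcal H}}
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\Vol{{\mathrm{Vol}}}
\def\diam{{\mathrm{diam}}}
\def\dist{{\mathrm{dist}}}
\def\dgm{{\mathrm{dgm}}}
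\def\Filt{{\mathrm{Filt}}}

\begin{document}

\title[Large deviations for Fermat distances]{Large deviations for Fermat distances and their persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that $n$ random points of a closed $d$-dimensional manifold, with the sample Fermat distance of power $p$, lie more than a fixed Gromov--Hausdorff distance from their limit. Fern\'andez, Borghini, Mindlin and Groisman bounded it by $\exp(-\theta n^{\gamma})$ for $\gamma<1/(p(d+2p))$. We prove that the correct exponent is $1/\max\{p,d\}$, and that at this speed the sample satisfies a large deviation principle in Gromov--Hausdorff space. Deviations come from dense filaments of points when $p<d$, from small empty regions when $p>d$, and from both when $p=d$. For $p>d$ we compute the constant in the exponent in closed form, for small deviations of the metric space and for all deviations of its persistence diagram.
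\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement.}

Any method that infers the shape of a data set starts from a distance between the data points. The \emph{Fermat distance} is a choice that is computed from the sample alone, favours regions of high density and is asymptotically intrinsic. To know how far the resulting inference can be trusted, one needs the probability that this distance gives a wrong picture of the underlying space.

Let $\XX_n$ consist of $n$ independent points with density $f$ on a closed $d$-dimensional manifold $\M\subseteq\RR^D$. Let $\Delta_n$ be the Gromov--Hausdorff distance between $\XX_n$, with the rescaled sample Fermat distance of power $p>1$, and $\M$, with the population Fermat distance. The main theorem of Fern\'andez, Borghini, Mindlin and Groisman \cite{FBMG} says that, for $f$ smooth and positive, $\varepsilon>0$ and $\lambda\in((p-1)/pd,1/d)$, there is $\theta>0$ such that
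\begin{equation}\label{old}
\PP(\Delta_n>\varepsilon)\le \exp\big(-\theta n^{(1-\lambda d)/(d+2p)}\big)
\end{equation}
for large $n$. They deduce the same bound for persistence diagrams. The power of $n$ in \eqref{old} is below $1/(p(d+2p))$, and $\theta$ is not identified. In this article we find the correct power and the correct constant, and we describe the metric spaces that the sample resembles when it fails to approximate $\M$.

\subsection{Contributions}

Throughout, $\M\subseteq\RR^D$ is a smooth, closed, connected submanifold of dimension $d\ge2$. The density $f\colon\M\to\RR_{>0}$ is only assumed to be continuous, and $m_f$ is its minimum. Fix $p>1$. A \emph{path} in a set $Y\subseteq\RR^D$ is a finite sequence $(x_i)$ of points of $Y$, and its \emph{cost} is $\sum_i|x_{i+1}-x_i|^p$. Let $d_{Y,p}(x,y)$ be the infimum of the costs of paths in $Y$ from $x$ to $y$. The rescaled sample Fermat distance and the population Fermat distance are
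\[
d_{n,p}=\frac{n^{(p-1)/d}}{\mu}\,d_{\XX_n,p},\qquad
d_{f,p}(x,y)=\inf_\gamma\int_\gamma f^{-(p-1)/d}\,ds .
\]
Here $\gamma$ runs over the curves in $\M$ from $x$ to $y$, and $\mu=\mu(p,d)$ is the time constant of Howard and Newman \cite{HN1}. Thus $\Delta_n=d_{GH}((\XX_n,d_{n,p}),(\M,d_{f,p}))$. We write $\omega_d$ for the volume of the unit ball of $\RR^d$.

\begin{theorem*}
There is a nondecreasing function $I\colon(0,\infty)\to(0,\infty]$, given by the variational formula \eqref{rate} and finite for $\varepsilon<\frac12\diam(\M,d_{f,p})$, such that
\[
\lim_{n\to\infty} n^{-1/\max\{p,d\}}\log\PP(\Delta_n>\varepsilon)=-I(\varepsilon)
\]
whenever $I$ is left-continuous at $\varepsilon$. At the remaining values of $\varepsilon$, which are at most countably many, all limit points lie in $[-I(\varepsilon),-I(\varepsilon-)]$.

If $p>d$, there is $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$,
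\[
\PP(\Delta_n>\varepsilon)=\exp\Big(-\big(\omega_d\,m_f\,(2\mu\varepsilon)^{d/p}+o(1)\big)\,n^{1/p}\Big).
\]
If $p\ge2d$, this holds for every $\varepsilon>0$.
\end{theorem*}

For a surface and $p=3$, for instance, the power of $n$ is $1/3$, while \eqref{old} gives less than $1/24$. For persistence diagrams the closed formula needs no restriction on $\varepsilon$.

\begin{corollary*}
Let $p>d$, and let $\Filt$ be the Vietoris--Rips or the \v{C}ech filtration. For every $\varepsilon>0$,
\begin{multline*}
\PP\Big(d_b\big(\dgm(\Filt(\XX_n,d_{n,p})),\dgm(\Filt(\M,d_{f,p}))\big)>\varepsilon\Big)\\
=\exp\Big(-\big(\omega_d\,m_f\,(2\mu\varepsilon)^{d/p}+o(1)\big)\,n^{1/p}\Big),
\end{multline*}
where $d_b$ is the supremum of the bottleneck distances over all degrees.
\end{corollary*}

Both results follow from a large deviation principle for the random metric space $(\XX_n,d_{n,p})$, valid for all $p>1$ (Theorem \ref{ldp}). It involves two mechanisms. Adding about $n^{1/d}$ points along a curve creates a shortcut. Removing about $n^{1/p}$ points from a small region leaves the remaining points of that region at a macroscopic distance from the rest of the sample. The closed formula says that the most likely failure is a single point at the centre of an empty ball, located where $f$ is smallest. We prove this with an isoperimetric argument. Some restriction is needed for $\Delta_n$: if $p$ is close to $d$ and $\varepsilon$ is large, two overlapping balls are more likely (Remark \ref{twoballs}).

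\subsection{Related Work}

Euclidean first-passage percolation was introduced in \cite{HN1} and studied further in \cite{HN2}. Convergence for non-uniform samples was proved in \cite{HDH,GJS}, and \eqref{old} is built on \cite{HDH}. Gallo, Jonckheere and Wences \cite{GJW} recently extended the convergence of metric spaces to path-dependent costs, with a bound of the form $\exp(-c_0n^{c_1})$. The typical size of the error is a separate question, which we do not address. Local rates for it are given in \cite{GLMM}, and \cite{BSS,AB} contain recent fluctuation bounds for related rotationally invariant models. We know of no earlier large deviation principle or exact exponential rate for Fermat distances.

The closest results concern first-passage percolation on $\mathbb Z^d$. Kesten \cite{Ke} obtained the lower tail rate function between two points, and Lemma \ref{J} is its Poisson analogue. Verges \cite{Ve} proved a large deviation principle for the whole lattice metric when the weights have all exponential moments. Our treatment of shortcuts adapts his. The form of the functional in Definition \ref{energy}, its strict monotonicity, the upper bound through disjoint curves and the lower bound through networks of geodesics all come from \cite{Ve}. Upper tail deviations caused by a local obstruction were studied in \cite{CN,DN}, and our use of many parallel routes follows the slab argument in \cite{CN}. Isolated points in the least dense region are also known to govern the longest edge of the minimal spanning tree \cite{Pe}. The main new ingredients here are the limit spaces produced by empty regions, their combination with shortcuts, and the extremal problem that gives the constant.

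\subsection{Structure of the Paper}

Section \ref{sec:ldp} describes the limit spaces and derives the large deviation principle from four propositions. Section \ref{sec:rates} computes the rates for the Gromov--Hausdorff and bottleneck distances. Appendix \ref{proofs} proves the four propositions and Lemma \ref{J}.

\section{Large Deviations of the Sample Metric Space}\label{sec:ldp}

We first fix some notation. Set
\[
N=n^{1/d},\qquad s_n=n^{1/\max\{p,d\}},\qquad r_n=(\mu N^{1-p})^{1/p},
\]
so that $d_{n,p}=r_n^{-p}d_{\XX_n,p}$ and $nr_n^d=\mu^{d/p}n^{1/p}$. The \emph{rescaled cost} of a path is its cost divided by $r_n^p$. Unless another metric is named, Gromov--Hausdorff distances refer to $d_{f,p}$ on $\M$ and to $d_{n,p}$ on $\XX_n$. The symbols $\dist$ and $B(x,r)$ denote Euclidean distance and closed Euclidean balls, in $\M$ or in $\RR^d$ according to the context. Positive constants $c,C$ may change from line to line. Basic facts on length spaces and on $d_{GH}$ are taken from \cite{BBI}.

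\subsection{Shortcuts and Holes}

Let $\pi(L,t)$ be the probability that a Poisson process of unit intensity in $\RR^d$ contains a path from $B(0,1)$ to $B(Le_1,1)$ of cost at most $t$.

\begin{lemma}\label{J}
For $v>0$, the limit $J(v)=-\lim_{L\to\infty}L^{-1}\log\pi(L,\mu vL)$ exists and is finite. The function $J$ is convex and continuous. It vanishes on $[1,\infty)$, is strictly decreasing on $(0,1]$, and tends to $J(0):=\infty$ as $v\to0$.
\end{lemma}

Let $\Met$ be the set of pseudometrics $\rho\le d_{f,p}$ on $\M$. It is compact in the uniform norm. We call $\rho\in\Met$ \emph{admissible} if it is a metric and any two points are joined by a $\rho$-minimizing arc that is \emph{rectifiable}, meaning of finite $d_{f,p}$-length. Let $\HH^1$ and $\HH^1_\rho$ be the one-dimensional Hausdorff measures of $d_{f,p}$ and $\rho$. On a finite union $E$ of rectifiable arcs, put $v_\rho=d\HH^1_\rho/d\HH^1\in[0,1]$. Up to null sets, this density does not depend on $E$. Its integral over an arc is the $\rho$-length of the arc.

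\begin{definition}[cf. \cite{Ve}]\label{energy}
The \emph{shortcut energy} of an admissible $\rho$ is
\[
\Sh(\rho)=\sup_E\int_E f^{p/d}J(v_\rho)\,d\HH^1,
\]
where $E$ runs over the finite unions of rectifiable arcs. For any other $\rho\in\Met$ we set $\Sh(\rho)=\infty$.
\end{definition}

Disjoint unions give the same supremum, since the part of an arc outside finitely many other arcs is a countable union of subarcs. Note that $\Sh(d_{f,p})=0$.

\begin{lemma}\label{monotone}
If $\rho'\le\rho$ are distinct elements of $\Met$ and $\Sh(\rho)<\infty$, then $\Sh(\rho')>\Sh(\rho)$.
\end{lemma}

\begin{proof}
We may assume $\Sh(\rho')<\infty$. Choose $x,y$ with $\rho'(x,y)<\rho(x,y)$ and a rectifiable $\rho'$-minimizing arc $\Gamma$ between them. Then $\HH^1_{\rho'}(\Gamma)<\HH^1_\rho(\Gamma)$. Hence the nonnegative function $f^{p/d}(J(v_{\rho'})-J(v_\rho))$ has an integral $c>0$ over $\Gamma$. Taking suprema over $E\supseteq\Gamma$ gives $\Sh(\rho')\ge\Sh(\rho)+c$.
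\end{proof}

A \emph{hole} is a bounded open set $U\subseteq\RR^d$, and $|U|$ is its volume. Give $F=\RR^d\smallsetminus U$ the pseudometric $d_{F,p}$. Since $p>1$, two points joined by a curve of finite length in $F$ are at distance zero. The metric quotient $\K_U$ of $F$ is therefore compact, and the complement of a large ball collapses to one point, the \emph{root}. The distance $h(x)$ from $x$ to the root is the \emph{height} of $x$.

\begin{definition}\label{model}
Given $\rho\in\Met$, points $z_1,\dots,z_k\in\M$ and holes $U_1,\dots,U_k$, let $Z=Z(\rho;(z_i,U_i))$ be the metric wedge sum obtained from (the metric quotient of) $(\M,\rho)$ by attaching the root of $\K_{U_i}$ at $z_i$. Its \emph{energy} is
\[
\E(Z)=\Sh(\rho)+\mu^{d/p}\sum_{i=1}^kf(z_i)|U_i|,
\]
and the second term is its \emph{hole energy}. We call $Z$, together with these data, a \emph{model} if $\E(Z)<\infty$ and
\[
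k=0\ \text{ when } p<d,\qquad \rho=d_{f,p}\ \text{ when } p>d.
\]
\end{definition}

\begin{example}[An isolated point]\label{isolated}
Let $p\ge d$ and $t>0$. Take $\rho=d_{f,p}$ and the single hole $\{0<|x|<t^{1/p}\}$, attached at a minimum point of $f$. The resulting model $Z_t$ is $\M$ together with one point $*$ at distance $t$ from it, and $\E(Z_t)=\omega_dm_f(\mu t)^{d/p}$.

We claim that $d_{GH}(Z_t,\M)\ge t/2$. In any correspondence, the points of $\M$ related to $*$ and those related to some other point form two nonempty sets that cover $\M$. Since $\M$ is connected, these sets are at distance zero. So the distortion is at least $t$.
\end{example}

For a compact metric space $Y$, define
\[
\II(Y)=\lim_{\delta\downarrow0}\ \inf\{\E(Z): Z\text{ a model},\ d_{GH}(Y,Z)<\delta\}.
\]
This function is lower semicontinuous.

\begin{theorem}\label{ldp}
For every open set $\mathcal G$ and every closed set $\mathcal F$ of Gromov--Hausdorff space,
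\[
\liminf_{n\to\infty}\frac{\log\PP(\XX_n\in\mathcal G)}{s_n}\ge-\inf_{\mathcal G}\II,\qquad
\limsup_{n\to\infty}\frac{\log\PP(\XX_n\in\mathcal F)}{s_n}\le-\inf_{\mathcal F}\II .
\]
The function $\II$ has compact sublevel sets and vanishes only at $(\M,d_{f,p})$.
\end{theorem}

\subsection{Proof of the Large Deviation Principle}

We attach two quantities to a finite set $X\subseteq\M$, one for each mechanism. Here $X$ need not have $n$ points, and $d_{n,p}$ means $r_n^{-p}d_{X,p}$. Put
\[
\tau_n=\frac{\log n}{N},\qquad \ell_n=(\log n)^{-p},\qquad\text{so that}\quad\tau_n\ll r_n\ll\ell_n .
\]
Partition $\M$ into the Voronoi cells of a maximal $\tau_n/2$-separated set. The cells have Euclidean diameter at most $\tau_n$ and volume at least $c\tau_n^d$. Let $\Omega_n$ be the union of the cells that miss $X$, and set
\[
V_n=n\int_{\Omega_n}f,\qquad g_n(x)=\frac1{r_n}\int_{\Omega_n}|x-y|^{1-d}\,dy .
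\]
For $x\in\M$, let $\hat x$ minimize $g_n$ over $X\cap B(x,\ell_n)$, with ties broken by a fixed rule. Define a pseudometric on $\M$ by
\[
\rho_n(x,y)=d_{n,p}(\hat x,\hat y).
\]
(If some $X\cap B(x,\ell_n)$ is empty, set $\rho_n=0$.) Thus $V_n$ measures the empty regions, and $\rho_n$ measures distances between points that lie away from them.

Let $\Po_n$ be a Poisson process of intensity $nf$. We regard events as sets of finite configurations. Conditioning on $\Po_n$ having $n$ points gives
\begin{equation}\label{depoisson}
\PP(\XX_n\in A)\le C\sqrt n\,\PP(\Po_n\in A).
\end{equation}
We will use the Harris inequality \cite[Theorem 20.4]{LP}: increasing events of a Poisson process are positively correlated.

\begin{proposition}\label{apriori}
For $X=\Po_n$ and all $b,K,\delta>0$:
\begin{enumerate}[(i)]
\item $\PP(V_n\ge bs_n)\le\exp(-(b-o(1))s_n)$;
\item $N^{-1}\log\PP\big(V_n\le Ks_n,\ \sup(\rho_n-d_{f,p})>\delta\big)\to-\infty$.
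\end{enumerate}
\end{proposition}

\begin{definition}
A sequence of finite sets $X_n\subseteq\M$, indexed by an infinite set of integers, is \emph{tame with limit $(\rho,b)$} if $\rho_n\to\rho\in\Met$ uniformly and $V_n/s_n\to b<\infty$.

The sequence \emph{has the hole $U$ at $z$} if there are $z_n\to z$ and $R>0$ such that $U\subseteq B(0,R)\subseteq T_z\M\cong\RR^d$ and the sets
\begin{equation}\label{blowup}
r_n^{-1}\big((X_n\cap B(z_n,Rr_n))-z_n\big)\ \cup\ \{y\in T_z\M:|y|=R\}
\end{equation}
converge to $B(0,R)\smallsetminus U$ in the Hausdorff distance of $\RR^D$.
\end{definition}

The next proposition is deterministic. It says that tame sequences look like the spaces of Definition \ref{model}.

\begin{proposition}\label{structure}
Let $(X_n)$ be tame with limit $(\rho,b)$.
\begin{enumerate}[(i)]
\item We have $d_{n,p}\ge\rho-o(1)$ uniformly on $X_n\times X_n$, and all steps of minimal paths have length $O(r_n)$.
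\item For every $\delta>0$, some subsequence stays within Gromov--Hausdorff distance $\delta$ of a space $Z(\rho;(z_i,U_i))$ with hole energy at most $b$. If $p<d$ or $b=0$, then $X_n\to(\M,\rho)$.
\item Suppose that $p\ge d$ and that $(X_n)$ has holes $U_1,\dots,U_k$ at distinct points $z_1,\dots,z_k$. Then their hole energy is at most $b$. If it equals $b$, then $X_n\to Z(\rho;(z_i,U_i))$.
\end{enumerate}
\end{proposition}

The last two propositions bound the probability of a given limit from above and from below.

\begin{proposition}\label{upper}
Let $\rho\in\Met$ and $0<a<\Sh(\rho)$. There are increasing events $H_n$, with $\PP(\Po_n\in H_n)\le e^{-aN}$ for large $n$, such that every tame sequence with $\rho_n\to\rho$ satisfies $X_n\in H_n$ for large $n$.
\end{proposition}

\begin{proposition}\label{lower}
Let $Z=Z(\rho;(z_i,U_i))$ be a model. After an arbitrarily small displacement of the $z_i$, which makes them distinct, there are events $A_n$ with
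\[
\liminf s_n^{-1}\log\PP(\XX_n\in A_n)\ge-\E(Z)
\]
and the following property. Every tame sequence with $X_n\in A_n$ has the holes $U_i$ at $z_i$, and its limit $(\rho',b)$ satisfies $\rho'\le\rho$.
\end{proposition}

Propositions \ref{apriori} and \ref{upper} allow us to find a tame sequence inside any sequence of events that are not too unlikely.

\begin{lemma}\label{selection}
Suppose that $\limsup s_n^{-1}\log\PP(\Po_n\in A_n)\ge-K>-\infty$. Then there is a tame sequence $X_n\in A_n$ whose limit satisfies $\Sh(\rho)+b\le K$, and $\rho=d_{f,p}$ if $p>d$. By \eqref{depoisson}, the same holds with $\XX_n$ in place of $\Po_n$.
\end{lemma}

\begin{proof}
For $(\rho,b)$ in the compact set $\Met\times[0,K+1]$, let
\[
A_n(\delta)=A_n\cap\{\|\rho_n-\rho\|_\infty<\delta,\ |V_n/s_n-b|<\delta\}.
\]
We claim that some $(\rho,b)$ satisfies
\begin{equation}\label{heavy}
\limsup s_n^{-1}\log\PP(\Po_n\in A_n(\delta))\ge-K\qquad\text{for all }\delta>0.
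\end{equation}
Otherwise, cover $\Met\times[0,K+1]$ by finitely many neighbourhoods for which the inequality fails. By the Arzel\`a--Ascoli argument, any sequence of pseudometrics bounded by $d_{f,p}+o(1)$ has a subsequence converging uniformly to an element of $\Met$. So, for some $\delta'>0$, these neighbourhoods contain $(\rho_n,V_n/s_n)$ whenever $\rho_n\le d_{f,p}+\delta'$ and $V_n\le(K+1)s_n$. Proposition \ref{apriori} then contradicts the hypothesis.

A diagonal choice in \eqref{heavy} gives a tame sequence in $A_n$ with limit $(\rho,b)$, and Proposition \ref{apriori}(i) gives $b\le K$. It remains to treat the case $\rho\neq d_{f,p}$, in which $\Sh(\rho)>0$ by Lemma \ref{monotone}. Take $0<a<\Sh(\rho)$ and the events $H_n$ of Proposition \ref{upper}. For small $\delta$ we have $A_n(\delta)\subseteq H_n$ for all large $n$, since otherwise a tame sequence with limit $(\rho,b)$ would avoid $H_n$. The event $\{V_n\ge(b-\delta)s_n\}$ is decreasing, so the Harris inequality yields
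\[
\PP(\Po_n\in A_n(\delta))\le\exp\big(-aN-(b-\delta-o(1))s_n\big).
\]
If $p>d$, then $s_n=o(N)$ and this contradicts \eqref{heavy}. If $p\le d$, then $s_n=N$ and we get $a+b\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ldp}]
Consider a sequence given by Lemma \ref{selection}. Apply Proposition \ref{structure}(ii) successively with $\delta=1,\frac12,\frac13,\dots$. The diagonal subsequence is Cauchy. Gromov--Hausdorff space is complete, so it converges to some $Y$. The space $Y$ is a limit of models of energy at most $K$, whence $\II(Y)\le K$. Taking for $A_n$ the configurations whose metric space lies in $\mathcal F$ proves the upper bound.

For the lower bound, it suffices to show that $\liminf s_n^{-1}\log\PP(\XX_n\in\mathcal G)\ge-\E(Z)$ for every model $Z\in\mathcal G$. A small displacement of the $z_i$ keeps $Z$ in $\mathcal G$ and changes its energy arbitrarily little. So we may assume that the events $A_n$ of Proposition \ref{lower} exist for $Z$. Suppose that
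\[
\PP(\XX_n\in A_n,\ \XX_n\notin\mathcal G)\ge\tfrac12\PP(\XX_n\in A_n)
\]
for infinitely many $n$. Lemma \ref{selection} gives a tame sequence in $A_n$ and outside $\mathcal G$ whose limit satisfies $\Sh(\rho')+b\le\E(Z)$. Now $\rho'\le\rho$, and $b$ is at least the hole energy of $Z$ by Proposition \ref{structure}(iii). Lemma \ref{monotone} forces $\rho'=\rho$, and then $b$ equals the hole energy. By Proposition \ref{structure}, the sequence converges to $Z\in\mathcal G$, a contradiction. This proves the lower bound.

Let $\II(Y_j)\le K$ for all $j$. By the lower bound there are $n_1<n_2<\cdots$ with
\[
\PP\big(d_{GH}(\XX_{n_j},Y_j)<1/j\big)\ge\exp\big(-(K+1/j)s_{n_j}\big).
\]
The first paragraph, applied to these events, shows that $(Y_j)$ has a convergent subsequence. So the sublevel sets are compact. If $K=0$, the tame sequence has limit $(d_{f,p},0)$ and converges to $\M$. Hence $\M$ is the only zero of $\II$.
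\end{proof}

\section{Exact Rates for Metric Learning and Persistent Homology}\label{sec:rates}

Let $G$ be a continuous function on Gromov--Hausdorff space with $G(\M)=0$. For $\varepsilon>0$, set
\begin{equation}\label{rate}
I_G(\varepsilon)=\inf\{\E(Z): Z\text{ a model},\ G(Z)>\varepsilon\}.
\end{equation}
This is also the infimum of $\II$ over the open set $\{G>\varepsilon\}$. It is positive by the last assertion of Theorem \ref{ldp}. Applying that theorem to $\{G>\varepsilon\}$ and $\{G\ge\varepsilon\}$, we get
\begin{equation}\label{sandwich}
\begin{split}
-I_G(\varepsilon)&\le\liminf s_n^{-1}\log\PP(G(\XX_n)>\varepsilon)\\
&\le\limsup s_n^{-1}\log\PP(G(\XX_n)>\varepsilon)\le-I_G(\varepsilon-)<0 .
\end{split}
\end{equation}
In this section we evaluate \eqref{rate} for $p>d$. To do so, we need to know how large $\K_U$ can be for a hole of given volume.

\subsection{The Geometry of a Hole}

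\begin{lemma}\label{curve}
Let $Y\subseteq\RR^D$ be closed and let $t>0$. Suppose that $x,y\in Y$ are joined by a curve of Euclidean length $L$, of which length $\lambda$ lies at distance more than $t$ from $Y$. Then
\[
d_{Y,p}(x,y)^{1/p}\le\lambda+4t\,(L/t+2)^{1/p}.
\]
\end{lemma}

\begin{proof}
Cut the curve into $\lceil L/t\rceil$ pieces of equal length. For each piece that comes within $t$ of $Y$, select a point of $Y$ within $t$ of it. Together with $x$ and $y$, these points form a path with at most $L/t+2$ steps. The $j$th step has length at most $\lambda_j+4t$, where $\lambda_j$ is the total length of the pieces it skips. Since $\sum\lambda_j\le\lambda$, Minkowski's inequality gives the claim.
\end{proof}

Put $c_d=\big((3-2^{1/d})/2\big)^{2d}$. Since $2^{1/d}>1+(\log2)/d$, we have $c_d<\frac12$.

\begin{lemma}\label{iso}
Let $p\ge d$, and let $U$ be a hole with $|U|=\omega_d$.
\begin{enumerate}[(i)]
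\item Every point of $\K_U$ has height at most $1$.
\item If $x,y\in\K_U$ are at distance more than $1$, then $h(x)h(y)\le c_d$. If $p\ge2d$, there is no such pair.
\item The set $\{h>\frac12\}\subseteq\K_U$ is a union of $2d$ sets of diameter at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x,y\in\RR^d$, let $\sigma(x,y)$ be the infimum of $\int_\gamma\mathbf 1_U\,ds$ over the polygonal curves $\gamma$ from $x$ to $y$. Let $a(x)$ be the common value of $\sigma(x,y)$ for large $|y|$. Lemma \ref{curve} with $t\to0$ shows that $d_{F,p}\le\sigma^p$ and $h\le a^p$ on $F=\RR^d\smallsetminus U$.

All three statements come from one inequality. Take points $x_1,\dots,x_k$, numbers $\alpha_j\ge0$ not all zero, and $\theta\ge0$. Suppose that $\alpha_i+\alpha_j\le\sigma(x_i,x_j)$ for $i\ne j$, and that $\alpha_j+\theta\le a(x_j)$. Then
\begin{equation}\label{growth}
\Big(\sum_j\alpha_j^d\Big)^{1/d}+\theta\le1 .
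\end{equation}

To prove it, let $u$ be any function with $|u(x)-u(y)|\le\sigma(x,y)$. It is Lipschitz, and differentiation along lines gives $|\nabla u|\le\mathbf 1_U$ almost everywhere. If $\{u<t'\}$ is bounded, the coarea formula and the isoperimetric inequality give
\begin{equation}\label{coarea}
|U\cap\{t\le u<t'\}|\ge\int_t^{t'}d\,\omega_d^{1/d}\,|\{u<s\}|^{1-1/d}\,ds .
\end{equation}
First take $u=\sigma(x_j,\cdot)$. The set $\{u<s\}$ contains an open ball of radius $s$, so $|U\cap\{\sigma(x_j,\cdot)<\alpha_j\}|\ge\omega_d\alpha_j^d$. These $k$ sets are disjoint. Next take $u=\min_j(\sigma(x_j,\cdot)-\alpha_j)$, for which $\{u<\theta\}$ is bounded. The nondecreasing function $m(t)=(|U\cap\{u<t\}|/\omega_d)^{1/d}$ satisfies $m(0)^d\ge\sum\alpha_j^d$ and $m(\theta)\le1$. By \eqref{coarea}, $m'\ge1$ almost everywhere on $(0,\theta)$. This proves \eqref{growth}.

(i) Taking $k=1$ and $\theta=0$ gives $a\le1$.

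(ii) Here $a(x)+a(y)\ge\sigma(x,y)>1$. Put $\theta=(a(x)+a(y)-1)/2$, $\alpha_1=a(x)-\theta$ and $\alpha_2=a(y)-\theta$. Then $\alpha_1+\alpha_2=1$, and $\alpha_j\ge0$ because $a\le1$. With $M=(\alpha_1^d+\alpha_2^d)^{1/d}$, inequality \eqref{growth} reads $\theta\le1-M$. Since $M\ge2^{1/d}/2$, we get $a(x)+a(y)\le3-2^{1/d}$. Therefore $h(x)h(y)\le(a(x)a(y))^d\le c_d$.

For the second claim, let $q_j=\sqrt{\alpha_j/M}\le1$. Since $M\ge\max\{\alpha_1,\alpha_2\}$, we have $M(1+q_j)\ge\alpha_1+\alpha_2=1$. Hence
\[
q_j-(\alpha_j+\theta)\ge q_j-Mq_j^2-1+M=(1-q_j)\big(M(1+q_j)-1\big)\ge0 .
\]
If $p\ge2d$, it follows that $h(x)+h(y)\le q_1^{2d}+q_2^{2d}=1$, which is impossible for points at distance more than $1$.

(iii) Suppose that $k$ points of height more than $\frac12$ have pairwise $\sigma$-distances at least $\frac12$. Each of them has $a>2^{-1/d}$, so \eqref{growth} applies with $\alpha_j=\frac14$ and $\theta=2^{-1/d}-\frac14$. It gives
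\[
k\le\big(1+4(1-2^{-1/d})\big)^d .
\]
For $d=2,\dots,7$ the right side is less than $4.8$, $6.1$, $7.2$, $8.1$, $8.8$ and $9.4$ respectively. For every $d$ it is at most $e^{4\log2}=16$. Thus $k\le2d$ in all cases. The $\sigma$-balls of radius $\frac12$ around a maximal family of such points give the required sets.
\end{proof}

\subsection{The Gromov--Hausdorff Distance}

Dilating $U$ by a factor $t$ multiplies distances in $\K_U$ by $t^p$. So Lemma \ref{iso} applies to any nonempty hole if distances are measured in units of
\[
\beta(U)=(|U|/\omega_d)^{p/d}.
\]
For a model $Z$, put $\beta(Z)=\sum_i\beta(U_i)$. When $p>d$, the subadditivity of $t\mapsto t^{d/p}$ gives
\begin{equation}\label{budget}
\E(Z)\ge\omega_dm_f\big(\mu\beta(Z)\big)^{d/p}.
\end{equation}

\begin{proposition}\label{ghbound}
Let $p>d$. There is $\varepsilon_0>0$ such that every model with $\beta(Z)<2\varepsilon_0$ satisfies $d_{GH}(Z,\M)\le\beta(Z)/2$. If $p\ge2d$, one can take $\varepsilon_0=\infty$.
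\end{proposition}

\begin{proof}
Consider a hole $U$ attached at $z$, and write $\beta=\beta(U)$. It suffices to find a map $\Phi\colon\K_U\to\M$ of distortion at most $\beta$ such that
\begin{equation}\label{anchor}
h(x)+d_{f,p}(z,\Phi(x))\le\beta\qquad\text{for all }x\in\K_U.
\end{equation}
Indeed, by the triangle inequality, these maps and the identity of $\M$ then form a correspondence of distortion at most $\beta(Z)$. If $p\ge2d$, Lemma \ref{iso} shows that $\Phi\equiv z$ works.

In general, choose $\eta>0$ with $(1+\eta)^4\le2-2c_d$. Choose $\varepsilon_0$ so that, for every $z$, the ball $B(0,2\varepsilon_0)\subseteq\RR^d$ has a $(1+\eta)$-bi-Lipschitz embedding into $(\M,d_{f,p})$ sending $0$ to $z$. Let $H=h/\beta$. Partition $\{H>\frac12\}$ into $2d$ classes of diameter at most $\beta$, and assign them to the $2d$ coordinate half-axes. Assign the remaining points to any half-axis. Let $\Phi(x)$ be a point on the image of the half-axis of $x$ with
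\[
d_{f,p}(z,\Phi(x))=\beta\min\{\tfrac12,1-H(x)\}.
\]
Then \eqref{anchor} holds, and the image of $\Phi$ has diameter at most $\beta$. So only pairs $x,y$ at distance more than $\beta$ need to be checked. Write $H=H(x)$ and $H'=H(y)$, and assume $H\ge H'$. Their distance is at most $\beta(H+H')$. Thus $H>\frac12$, and it is enough to prove
\[
d_{f,p}(\Phi(x),\Phi(y))\ge\beta(H+H'-1).
\]
If $H'\le\frac12$, comparing distances to $z$ shows that the left side is at least $\beta(H-\frac12)$, which suffices. If $H'>\frac12$, the two points lie in different classes, so their half-axes are orthogonal or opposite. The left side is then at least $\beta(1+\eta)^{-2}\sqrt{(1-H)^2+(1-H')^2}$. This suffices as well, because Lemma \ref{iso}(ii) gives
\[
(1-H)^2+(1-H')^2=(H+H'-1)^2+1-2HH'\ge(2-2c_d)(H+H'-1)^2.\qedhere
\]
\end{proof}

We can now prove the theorem stated in the introduction.

\begin{theorem}\label{main}
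Let $I=I_G$ for $G=d_{GH}(\,\cdot\,,\M)$. For every $\varepsilon>0$, all limit points of $s_n^{-1}\log\PP(\Delta_n>\varepsilon)$ lie in $[-I(\varepsilon),-I(\varepsilon-)]$, and $I(\varepsilon-)>0$. Moreover:
\begin{enumerate}[(i)]
\item If $p\ge d$, then $I$ is finite. If $p<d$, then $I(\varepsilon)$ is finite exactly when $\varepsilon<\frac12\diam(\M,d_{f,p})$.
\item If $p>d$, then $I(\varepsilon)=\omega_dm_f(2\mu\varepsilon)^{d/p}$ for $0<\varepsilon<\varepsilon_0$, with $\varepsilon_0$ as in Proposition \ref{ghbound}.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is \eqref{sandwich}. For $p\ge d$, Example \ref{isolated} with $t\downarrow2\varepsilon$ gives $I(\varepsilon)\le\omega_dm_f(2\mu\varepsilon)^{d/p}$. If $p>d$ and $\varepsilon<\varepsilon_0$, Proposition \ref{ghbound} shows that $d_{GH}(Z,\M)>\varepsilon$ forces $\beta(Z)>2\varepsilon$. Then \eqref{budget} gives the opposite inequality.

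Let $p<d$. Every model has the form $(\M,\rho)$ with $0\le\rho\le d_{f,p}$, so it lies within $\frac12\diam(\M,d_{f,p})$ of $\M$. Conversely, fix $\delta>0$ and a finite $\delta$-dense subset of $(\M,d_{f,p})$. Consider the event that the balls of radius $\tau_n$ around its points are pairwise joined by paths in $\Po_n$ of rescaled cost at most $\delta$. By Lemma \ref{local}(ii) and the Harris inequality, it has probability at least $e^{-CN}$. Lemma \ref{selection} and Proposition \ref{structure}(i) then produce a model of diameter at most $3\delta$. Its distance from $\M$ is at least $\frac12(\diam(\M,d_{f,p})-3\delta)$.
\end{proof}

\begin{remark}[Two overlapping balls]\label{twoballs}
The formula in (ii) cannot hold for all $p>d$ and all $\varepsilon$. Let $U$ be the union of two open balls of radius $(t/2)^{1/p}$ whose centres are $t^{1/p}$ apart, with the centres removed. In $\K_U$ the centres are at distance $t$. Write $|U|=\kappa_p\,\omega_dt^{d/p}$. Comparing diameters gives
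\[
I(\varepsilon)\le\kappa_p\,\omega_dm_f\,\mu^{d/p}\big(2\varepsilon+\diam(\M,d_{f,p})\big)^{d/p}.
\]
The number $\kappa_p$ is continuous in $p$, and $\kappa_d<1$ because the balls overlap. So for $p$ slightly larger than $d$ and $\varepsilon$ large, $I(\varepsilon)$ is strictly smaller than $\omega_dm_f(2\mu\varepsilon)^{d/p}$.
\end{remark}

\subsection{Persistence Diagrams}

Let $\Filt$ be the Vietoris--Rips or the intrinsic \v{C}ech filtration, with homology over a field. For a compact metric space $Y$, put
\[
G_b(Y)=d_b\big(\dgm(\Filt(Y)),\dgm(\Filt(\M,d_{f,p}))\big).
\]
We use two known facts. The bottleneck distance between the diagrams of two compact metric spaces is at most twice their Gromov--Hausdorff distance \cite{CDSO}, so $G_b$ is continuous. Also, the reduced persistence module of a metric wedge sum is the direct sum of those of the summands \cite[Corollaries 3.8 and 3.10]{wedge}.

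\begin{corollary}\label{diagrams}
For every $p>1$, the bounds \eqref{sandwich} hold with $G=G_b$. If $p>d$, then for every $\varepsilon>0$,
\[
\lim_{n\to\infty}n^{-1/p}\log\PP(G_b(\XX_n)>\varepsilon)=-\omega_dm_f(2\mu\varepsilon)^{d/p}.
\]
\end{corollary}

\begin{proof}
We only have to compute $I_{G_b}$ for $p>d$. The diagram of a model $Z$ is that of $\M$ together with the reduced diagrams of the $\K_{U_i}$. By Lemma \ref{iso}(i), the complex of $\K_{U_i}$ at any scale above $\beta(U_i)$ is a cone with apex at the root. So the additional points lie in $[0,\beta(Z)]^2$. Matching them to the diagonal gives $G_b(Z)\le\beta(Z)/2$, and \eqref{budget} yields $I_{G_b}(\varepsilon)\ge\omega_dm_f(2\mu\varepsilon)^{d/p}$.

In degree zero, the diagram of the model $Z_t$ of Example \ref{isolated} contains $(0,t)$, while that of $\M$ has no finite point off the diagonal. Hence $G_b(Z_t)\ge t/2$, which gives the opposite inequality.
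\end{proof}

\section{Conclusions and Future Work}

The probability of a fixed Gromov--Hausdorff error for the Fermat distance decays at speed $n^{1/\max\{p,d\}}$. Increasing $p$ up to the intrinsic dimension leaves this speed unchanged. Beyond it the speed decreases, and the exponential rate for persistence diagrams depends on the manifold and the density only through $d$ and $m_f$.

Two questions remain open. We have no closed formula for $I$ when $p\le d$, where it involves the function $J$, or when $d<p<2d$ and $\varepsilon$ is large. In these cases we also do not know whether $I$ can jump in the range where it is finite, so the limit in Theorem \ref{main} is established there only outside a countable set of $\varepsilon$.

\appendix
\section{Proof of Auxiliary Results}\label{proofs}

\subsection{The Homogeneous Process}

Let $Q$ be a Poisson process of unit intensity in $\RR^d$. Let $T(x,y)$ be the $d_{Q,p}$-distance between the points of $Q$ nearest to $x$ and $y$, and put $T_L=T(0,Le_1)$. We use two results of Howard and Newman. First, $\EE T_L/L\to\mu\in(0,\infty)$ \cite{HN1}. Second, there are positive constants $C_0,C_1,\kappa_1,\kappa_2$ such that
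\begin{equation}\label{HN}
\PP\big(|T_L-\EE T_L|>t\sqrt L\big)\le C_1\exp(-C_0t^{\kappa_1})\qquad\text{for }0\le t\le C_0L^{\kappa_2}
\end{equation}
\cite[Theorem 2.1]{HN2}.

Fix $0<\eta<\min\{1,\mu\}$ and a scale $w$. Call $a\in\RR^d$ \emph{good} if every point of $B(a,w)$ is within $\eta w$ of $Q$, and
\[
\big|d_{Q\cap B(a,10w),p}(x,y)-\mu|x-y|\big|\le\eta w\qquad\text{for all }x,y\in Q\cap B(a,3w).
\]
Otherwise $a$ is \emph{bad}. This depends only on $Q\cap B(a,10w)$.

\begin{lemma}\label{good}
As $w\to\infty$, the probability that $a$ is bad decays faster than any power of $w$.
\end{lemma}

\begin{proof}
The first condition fails with probability at most $Ce^{-cw^d}$. Apply \eqref{HN} to all pairs of points of $\mathbb Z^d\cap B(a,11w)$ at distance at least $\sqrt w$. Closer pairs are handled by the triangle inequality through a third lattice point. Each $x\in Q$ is within $\sqrt d$ of the point of $Q$ nearest to the lattice point nearest to $x$. So, outside an event of superpolynomially small probability,
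\[
\big|d_{Q,p}(x,y)-\mu|x-y|\big|\le\eta w\qquad\text{for all }x,y\in Q\cap B(a,10w).
\]
Points of $Q\cap B(a,3w)$ are then at distance less than $8\mu w$. For large $w$, a path between two of them of cost less than $8\mu w$ has steps shorter than $w$. If it left $B(a,10w)$, it would have a vertex in $B(a,10w)\smallsetminus B(a,9w)$, and would cost at least $2(6\mu-\eta)w>8\mu w$. So restricting to $B(a,10w)$ does not change these distances.
\end{proof}

\begin{proof}[Proof of Lemma \ref{J}]
Concatenation and the Harris inequality give
\begin{equation}\label{super}
\pi(L+L',t+t'+2^p)\ge\pi(L,t)\,\pi(L',t').
\end{equation}
Thus $L\mapsto-\log\pi(L,\mu vL-2^p)$ is subadditive. It is locally bounded for large $L$, as one sees by requiring points in finitely many small balls along the segment. By Fekete's lemma, its ratio to $L$ has a finite limit $J(v)$. The function $J$ is nonincreasing, and it is convex by \eqref{super}, hence continuous. So the term $2^p$ can be dropped. If $v>1$, then $\liminf\pi(L,\mu vL)\ge(1-e^{-\omega_d})^2$, since $T_L/L\to\mu$ in probability. Therefore $J=0$ on $[1,\infty)$.

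Given $\theta>0$, choose $\lambda$ with $\int_{\RR^d}e^{\theta|z|-\lambda|z|^p}dz\le\frac12$. Summing over self-avoiding paths with the Mecke formula \cite{LP} gives $\pi(L,t)\le\omega_de^{\lambda t-\theta(L-2)}$ for $L>2$. Hence $J(v)\ge\theta-\lambda\mu v$, and $J(0+)=\infty$.

It remains to show that $J(v)>0$ for $v<1$, since strict monotonicity then follows from convexity. Fix a small $\eta$. Tile $\RR^d$ by cubes of diameter $w$, and call a cube bad if its centre is bad. The number of connected unions of $k$ closed cubes that meet $B(0,1)$ is at most $C^k$. The range of dependence, counted in cubes, does not depend on $w$. So by Lemma \ref{good} we can fix $w$ so large that $w^{p-1}\ge2\mu$ and, for every $k$, the probability that such a union contains more than $\eta k$ bad cubes is at most $2^{-k}$. Outside an event of probability $e^{-cL}$, this occurs for no $k\ge L/2w$.

Given a path from $B(0,1)$ to $B(Le_1,1)$, let $y_0$ be its first vertex, and let $y_{j+1}$ be the first vertex after $y_j$ at distance at least $w$ from $y_j$. Let $\Gamma$ be the polygon through the $y_j$. It meets $k\ge L/2w$ cubes. Let $\mathcal B$ be the $2w$-neighbourhood of the bad ones among them. If $|y_{j+1}-y_j|\ge2w$, the step arriving at $y_{j+1}$ has length at least $|y_{j+1}-y_j|/2$, so it costs at least $\mu|y_{j+1}-y_j|$. If $|y_{j+1}-y_j|<2w$ and $y_j$ lies in a good cube, the piece from $y_j$ to $y_{j+1}$ costs at least $(\mu-\eta)|y_{j+1}-y_j|$. All other segments of $\Gamma$ lie in $\mathcal B$. The path therefore costs at least $(\mu-\eta)\Lambda$, where $\Lambda$ is the length of $\Gamma$ outside $\mathcal B$.

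Projecting on the first axis gives $\Lambda\ge L-2-w-5\eta wk$. For small $\eta$, at least $k/2$ of the cubes met by $\Gamma$ are farther than $w$ from $\mathcal B$, and $\Gamma$ has length at least $w$ in the $w$-neighbourhood of each. These neighbourhoods have bounded overlap, so $\Lambda\ge cwk$ with $c=c(d)$. Thus $(1+5\eta/c)\Lambda\ge L-2-w$. If $\eta$ is small enough, the cost exceeds $\mu vL$ for large $L$.
\end{proof}

We pass to the manifold by local comparison, as in \cite{HDH}. Given $\eta>0$, there is $R>0$ such that the following holds for every $z\in\M$. On $B(z,R)$, the orthogonal projection to $T_z\M$ changes Euclidean distances by a factor in $[1-\eta,1]$. It sends the measure $f\,d\Vol$ to a measure whose density is within a factor $1\pm\eta$ of $f(z)$. Also, $d_{f,p}(x,y)$ is within a factor $1\pm\eta$ of $f(z)^{(1-p)/d}|x-y|$ on this ball. In this chart, $\Po_n$ can be coupled between homogeneous processes of intensities $(1\pm\eta)nf(z)$.

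Dilate the chart so that either of these processes has unit intensity. Up to factors $1+O(\eta)$,
\begin{equation}\label{dictionary}
\begin{split}
&\text{a $d_{f,p}$-distance $\lambda$ becomes the length }Nf(z)^{p/d}\lambda,\\
&\text{a rescaled cost $t$ becomes the cost }\mu Nf(z)^{p/d}t.
\end{split}
\end{equation}

\begin{lemma}\label{local}
For every $\eta\in(0,1)$ there is $R>0$ with the following properties.
\begin{enumerate}[(i)]
\item Let $z\in\M$ and $\lambda,t>0$. The probability that $\Po_n\cap B(z,R)$ contains a path of rescaled cost at most $t$, with ends at $d_{f,p}$-distance at least $\lambda$, is at most
\[
\exp\Big(-N\big[(1-\eta)f(z)^{p/d}\lambda\,J((1+\eta)t/\lambda)-o(1)\big]\Big).
\]
\item Let $x,y\in\M$ with $0<|x-y|\le R$, let $\lambda=d_{f,p}(x,y)$, and let $t>0$. The probability that $\Po_n\cap B(x,2|x-y|)$ contains a path of rescaled cost at most $t$ from $B(x,\tau_n)$ to $B(y,\tau_n)$ is at least
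\[
\exp\Big(-N\big[(1+\eta)f(x)^{p/d}\lambda\,J((1-\eta)t/\lambda)+o(1)\big]\Big).
\]
This remains true if the intensity is multiplied by $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use \eqref{dictionary} with a tolerance much smaller than $\eta$. For (i), take the larger process, cover the dilated chart by $O(n)$ unit balls, and sum the estimate of Lemma \ref{J} over the pairs of balls that can contain the ends.

For (ii), take the smaller process. Given $v,\zeta>0$, choose $L_0$ with $\pi(L_0,\mu vL_0-2^p)>e^{-L_0(J(v)+\zeta)}$. This inequality persists if the path is confined to a sufficiently large fixed ball. Apply the Harris inequality to $\lfloor L/L_0\rfloor$ translates of the confined event along a segment of length $L$. With probability at least $e^{-L(J(v)+\zeta)}$, we obtain a path of cost at most $\mu vL$ that stays within a bounded distance of the segment, and whose ends are within a bounded distance of the ends of the segment. Since $N\tau_n\to\infty$ and $\zeta$ is arbitrary, (ii) follows.
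\end{proof}

\subsection{Empty Cells}

The function $g_n$ controls the cost of moving away from a sample point.

\begin{lemma}\label{potential}
Fix $K$. The following statements hold for large $n$, uniformly over the finite sets $X$ with $V_n\le Ks_n$.
\begin{enumerate}[(i)]
\item $g_n\le Cr_n^{-1}\Vol(\Omega_n)^{1/d}=O(1)$. For each $\delta>0$, the set $\{g_n>\delta\}$ is covered by a bounded number of balls of radius $O(r_n)$, with bounds depending on $\delta$.
\item $\dist(x,X)\le Cr_ng_n(x)+2\tau_n$ for all $x\in\M$, and $\sup_xg_n(\hat x)=o(1)$.
\item If $x,y\in X$ and $|x-y|\le5\ell_n$, then $d_{n,p}(x,y)\le C(g_n(x)+g_n(y))^p+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $s_n\le n^{1/p}$, we have $\Vol(\Omega_n)=O(r_n^d)$. For a Borel set $A\subseteq\M$, splitting the integral at radius $\Vol(A)^{1/d}$ gives $\int_A|x-y|^{1-d}dy\le C\,\Vol(A)^{1/d}$. This proves the first bound, and also
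\begin{equation}\label{split}
g_n(x)\le Cr_n^{-1}\Vol(\Omega_n\cap B(x,Rr_n))^{1/d}+CR^{1-d}\qquad\text{for all }R>0.
\end{equation}
Choose $R$ so that the last term is at most $\delta/2$. If $g_n(x)>\delta$, then $B(x,Rr_n)$ contains a volume at least $c\delta^dr_n^d$ of $\Omega_n$. A maximal disjoint family of such balls has bounded size, and the doubled balls cover $\{g_n>\delta\}$.

(ii) If $t=\dist(x,X)>2\tau_n$, then $B(x,t/2)\subseteq\Omega_n$, so $r_ng_n(x)\ge ct$. In particular, $X$ is $O(r_n)$-dense in $\M$. Since $r_n=o(\ell_n)$, part (i) shows that for each $\delta>0$ and large $n$, every ball $B(x,\ell_n)$ contains a point of $X$ with $g_n\le\delta$.

(iii) We average over curves, as in the proof of Morrey's inequality. In a chart, join $x$ to $y$ by two segments through a point chosen uniformly in the disc of radius $|x-y|$ that is centred at their midpoint and orthogonal to $x-y$. Polar coordinates at $x$ and $y$ show that the expected length of this curve inside $\Omega_n$ is at most $Cr_n(g_n(x)+g_n(y))$. Choose a curve satisfying this bound. It has length $O(\ell_n)$, and its points outside $\Omega_n$ are within $\tau_n$ of $X$. Lemma \ref{curve} with $t=\tau_n$ gives the claim, because $\ell_n\tau_n^{p-1}/r_n^p=O(1/\log n)$.
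\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
(i) There are at most $n$ cells, and the expected number $m_j$ of points in the $j$th cell is at least $c(\log n)^2$. By independence, for $0<\theta<1$,
\[
\EE e^{\theta V_n}\le\prod_j\big(1+e^{-(1-\theta)m_j}\big)\longrightarrow1 .
\]
Apply Markov's inequality and let $\theta\uparrow1$.

(ii) Fix a small $\eta$, a chart radius $R$ for it, and $\zeta>0$. Let $x,y\in\M$ with $|x-y|\le R/4$. We show that, outside an event of probability at most $\exp(-N^{5/4})$, the bound $V_n\le Ks_n$ implies
\begin{equation}\label{short}
\rho_n(x,y)\le(1+C\eta)\,d_{f,p}(x,y)+C\zeta^p+o(1).
\end{equation}
All estimates are uniform in $x$ and $y$.

Work in the dilated chart at $x$, in which the sample contains a process $Q$ of unit intensity. Let $x$ and $y$ correspond to $0$ and $Le_1$. Put $w=N^{1/(2p+4)}$. In $e_1^\perp\cap B(0,cN\ell_n)$, choose $M\asymp(N\ell_n/w)^{d-1}$ points $a_i$ at mutual distances at least $21w$. The $i$th \emph{row} consists of the points $a_i+jwe_1$ with $0\le j\le L/w$. Call it \emph{slow} if more than $N/w^{p+1}$ of them are bad.

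In a slow row, some residue class of $j$ modulo $21$ contains $k=\lceil N/(21w^{p+1})\rceil$ bad points. Points of one class are independent. By Lemma \ref{good}, a row is thus slow with probability at most $21(CN\,\PP(0\text{ is bad}))^k\le e^{-k}$. Different rows are independent, and $kM\ge cN^{3/2}\ell_n$. So the probability that at least half of the rows are slow is at most $2^Me^{-kM/2}\le\exp(-N^{5/4})$.

Suppose that fewer than half are slow and that $V_n\le Ks_n\le KN$. A row with a point at distance more than $w$ from the sample contributes at least $cw^d$ to $V_n$, and these contributions come from disjoint sets. So there are $O(N/w^d)=o(M)$ such rows. By Lemma \ref{potential}(i), only $O((N^{1/p}/w)^{d-1})=o(M)$ rows come within $w$ of $\{g_n>\zeta\}$. Choose a row of neither kind that is not slow.

Let $x_j$ be the point of $Q$ nearest to the $j$th point of this row if that point or its predecessor is good. Otherwise let $x_j$ be the nearest sample point. If the $j$th point is good, going from $x_j$ to $x_{j+1}$ costs at most $(1+C\eta)\mu w$. If it is bad, a single step costs at most $(3w)^p$. The total cost is at most $(1+C\eta)\mu L+3^pN/w$. Back on $\M$, the ends of this path are within $2\ell_n$ of $x$ and $y$, and they have $g_n\le\zeta$. Now \eqref{dictionary} and Lemma \ref{potential}(ii),(iii) give \eqref{short}.

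Take a union bound over the pairs of an $\ell_n$-net, whose size is a power of $\log n$. By Lemma \ref{potential}, $\rho_n(x,x')=o(1)$ when $|x-x'|\le\ell_n$. Cut each minimizing curve of $d_{f,p}$ into at most $C(R)$ short arcs and sum \eqref{short}. This gives $\rho_n\le(1+C\eta)d_{f,p}+C(R)\zeta^p+o(1)$ everywhere. Finally, choose first $\eta$ and then $\zeta$ small.
\end{proof}

\subsection{Limits of Tame Sequences}

We need to know that $d_{Y,p}$ depends continuously on $Y$ when $p\ge d$. The first step of the proof is a density argument familiar from sharp versions of Sard's theorem; see \cite{Ba}.

\begin{lemma}\label{continuity}
Let $p\ge d$. Let compact sets $Y_n\subseteq\RR^D$ converge in the Hausdorff distance to a compact subset $Y$ of a $d$-dimensional plane. If $x_n,y_n\in Y_n$ converge to $x,y$, then $d_{Y_n,p}(x_n,y_n)\to d_{Y,p}(x,y)$.
\end{lemma}

\begin{proof}
Approximating a fixed path in $Y$ gives $\limsup d_{Y_n,p}(x_n,y_n)\le d_{Y,p}(x,y)$.

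Let $u=d_{Y,p}(x,\cdot)$. We claim that $u(Y)\subseteq\RR$ is a null set. On $Y$ we have $|u(a)-u(a')|\le|a-a'|^p\le C|a-a'|^d$, so $u$ sends sets of zero $d$-dimensional measure to null sets. Let $a$ be a density point of $Y$, and let $k\ge1$. Any $a'\in Y$ close enough to $a$ is joined to $a$ by $k$ steps in $Y$ of length at most $2|a-a'|/k$. Since $p>1$ and $k$ is arbitrary, $|u(a')-u(a)|=o(|a-a'|^d)$. Given $\zeta>0$, Vitali's theorem therefore covers almost all of $Y$ by disjoint balls $B_j$, centred in $Y$ and of radius at most $1$, with $\diam\,u(Y\cap B_j)\le\zeta|B_j|$. So $u(Y)$ has measure at most $C\zeta$, which proves the claim.

The set $u(Y)$ is also compact. Hence, given $\zeta>0$, the set $[0,u(y)]\smallsetminus u(Y)$ contains finitely many disjoint open intervals, say $k$, of total length at least $u(y)-\zeta$. Take any path in $Y_n$ from $x_n$ to $y_n$, and move its vertices by $o(1)$ to obtain a path in $Y$ from $x$ to $y$. For each of the $k$ intervals, choose a step at which $u$ jumps over it. The chosen steps have total cost at least $u(y)-\zeta$. There are at most $k$ of them, so moving their ends back changes this total by $o(1)$. Thus $\liminf d_{Y_n,p}(x_n,y_n)\ge u(y)-\zeta$.
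\end{proof}

\begin{proof}[Proof of Proposition \ref{structure}]
By Lemma \ref{potential}, $d_{n,p}(x,\hat x)=O(1)$ uniformly in $x\in X_n$. So the spaces $(X_n,d_{n,p})$ have bounded diameter, and the steps of minimal paths have length $O(r_n)$. The same lemma gives, for $0<\delta<1$,
\begin{equation}\label{shallow}
d_{n,p}(x,y)=\rho(x,y)+O(\delta)+o(1)\qquad\text{if }x,y\in X_n\cap\{g_n\le\delta\}.
\end{equation}
In this proof the constants in $O(\delta)$ depend only on $\M,f,p$ and $b$. If $p<d$ or $b=0$, then $\Vol(\Omega_n)=o(r_n^d)$, so $g_n\to0$ uniformly. Since $X_n$ becomes dense in $\M$, \eqref{shallow} proves (i) and (ii) in these cases. From now on $p\ge d$.

\smallskip\noindent\emph{Step 1: separating the holes.} By Lemma \ref{potential}(i), we can pass to a subsequence and merge the balls whose mutual distance is $O(r_n)$, so that
\begin{equation}\label{cover}
\begin{gathered}
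\{g_n>\delta\}\subseteq\bigcup_{i=1}^kB_{n,i},\qquad B_{n,i}=B(z_{n,i},Rr_n),\\
z_{n,i}\to z_i,\qquad |z_{n,i}-z_{n,j}|/r_n\to\infty\quad(i\ne j).
\end{gathered}
\end{equation}
For $x\in X_n\cap B_{n,i}$, put $e(x)=d_{n,p}(x,X_n\smallsetminus B_{n,i})$. Put $e=0$ outside the balls. When a minimal path leaves $B_{n,i}$, its first vertex outside is within $O(r_n)$ of $z_{n,i}$. That vertex lies in no ball, so \eqref{shallow} applies to it. If $x$ and $y$ are not in a common ball, it follows that
\begin{equation}\label{far}
d_{n,p}(x,y)=e(x)+\rho(x,y)+e(y)+O(\delta)+o(1).
\end{equation}
For the upper bound, go through the points that realize $e(x)$ and $e(y)$. For the lower bound, cut a minimal path at its first vertex outside the ball of $x$ and at its last vertex outside the ball of $y$. In the same way, for $x,y\in X_n\cap B_{n,i}$,
\begin{equation}\label{near}
d_{n,p}(x,y)=\min\big\{r_n^{-p}d_{X_n\cap B_{n,i},p}(x,y),\ e(x)+e(y)\big\}+O(\delta)+o(1).
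\end{equation}
Within one ball, $\rho=o(1)$. Since $\delta$ is arbitrary and the argument applies to every subsequence, \eqref{far} proves (i).

\smallskip\noindent\emph{Step 2: identifying the attached spaces.} Let $Y_{n,i}$ be the set \eqref{blowup} with centre $z_{n,i}$, and let $S_i$ be the sphere that appears in it. Identify the points of $X_n$ near $z_{n,i}$ with their rescaled images, and put $h_n(x)=d_{Y_{n,i},p}(x,S_i)$. The sphere has diameter zero for $d_{Y_{n,i},p}$. So $d_{Y_{n,i},p}(x,y)$ is the minimum in \eqref{near} with $h_n$ in place of $e$. We claim that
\begin{equation}\label{heights}
e=h_n+O(\delta)+o(1).
\end{equation}

The rescaled manifolds converge locally to $T_{z_i}\M$. The last step of a path that realizes $e(x)$ therefore passes within $o(1)$ of $S_i$, and shortening it gives $h_n\le e+o(1)$. Conversely, let a path that realizes $h_n(x)$ end at $s\in S_i$. Let $C$ be the constant of Lemma \ref{potential}(ii). Apply that statement at the point of the rescaled manifold nearest to $s+(C+1)\delta s/|s|$, where $g_n\le\delta$. We find a sample point outside $B_{n,i}$ and within $(2C+1)\delta+o(1)$ of $s$. The last step of the path has bounded length, so redirecting it to this point adds $O(\delta)+o(1)$ to the cost. This proves \eqref{heights}.

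Along a further subsequence, $Y_{n,i}$ converges to a compact subset of $B(0,R)\subseteq T_{z_i}\M$ that contains $S_i$. Write it as $B(0,R)\smallsetminus U_i$, so that $U_i$ is a hole. The nearest point projection onto $B(0,R)$ does not increase costs, so the metric quotient of this limit set is $\K_{U_i}$.

Relate each sample point in $B_{n,i}$ to the points of $B(0,R)\smallsetminus U_i$ within $o(1)$ of its rescaled image. Relate each remaining sample point to the points of $\M$ within $o(1)$ of it. For a suitable $o(1)$, this is a correspondence between $X_n$ and $Z=Z(\rho;(z_i,U_i))$; recall that $S_i$ is identified with $z_i$ in $Z$. By \eqref{far}--\eqref{heights} and Lemma \ref{continuity},
\begin{equation}\label{close}
\limsup d_{GH}(X_n,Z)=O(\delta).
\end{equation}

\smallskip\noindent\emph{Step 3: the energy.} A compact subset of $U_i$ stays at a positive distance from the rescaled sample. Since $\tau_n=o(r_n)$, the corresponding part of $\M$ lies in $\Omega_n$ for large $n$. As $nr_n^d=\mu^{d/p}s_n$, we obtain
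\begin{equation}\label{mass}
\liminf\frac n{s_n}\int_{\Omega_n\cap B_{n,i}}f\ \ge\ \mu^{d/p}f(z_i)|U_i| .
\end{equation}
Summing over $i$ completes (ii). The same argument gives the inequality in (iii).

Suppose that equality holds in (iii). By \eqref{mass}, the part of $\Omega_n$ outside the balls in the definition of the holes has volume $o(r_n^d)$. Given $\delta$, \eqref{split} then shows that \eqref{cover} holds with the same centres and a large enough $R$. The rescaled sample becomes dense in the added annuli, so the sets $Y_{n,i}$ for this $R$ converge to $B(0,R)\smallsetminus U_i$, with the given holes $U_i$. Thus \eqref{close} holds for the whole sequence and every $\delta$, with the same $Z$.
\end{proof}

\subsection{The Probability of Shortcuts and Holes}

The treatment of curves in the next two proofs follows the scheme of \cite{Ve}.

\begin{proof}[Proof of Proposition \ref{upper}]
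Suppose first that $\rho(x,y)=0$ for some $x\ne y$. Take $R<|x-y|$ as in Lemma \ref{local} with $\eta=\frac12$. In a tame sequence with $\rho_n\to\rho$, a minimal path from $\hat x$ to $\hat y$ has rescaled cost $o(1)$ and steps of length $o(1)$. An initial part of it lies in $B(x,R)$ and has ends at $d_{f,p}$-distance at least some fixed $\lambda>0$. Let $H_n$ be the event in Lemma \ref{local}(i). Since $J(0+)=\infty$, it has the required probability if $t$ is small.

Now let $\rho$ be a metric. By compactness, it induces the usual topology of $\M$. If there is no tame sequence with $\rho_n\to\rho$, take $H_n=\emptyset$. Otherwise, in any such sequence, Proposition \ref{structure}(i) shows that every vertex $q$ of a minimal path from $\hat x$ to $\hat y$ satisfies
\begin{equation}\label{track}
\rho(x,q)+\rho(q,y)\le\rho(x,y)+o(1).
\end{equation}
The steps have length $o(1)$, so the compact space $(\M,\rho)$ has midpoints. Hence any two points are joined by a $\rho$-minimizing arc.

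Fix $\eta$, and take $R$ from Lemma \ref{local}. Let $\Gamma_j$ be finitely many disjoint arcs, with $\Gamma_j\subseteq B(z_j,R/2)$ for some $z_j\in\Gamma_j$. Suppose that $\Gamma_j$ has finite $\rho$-length $t_j$, and that its ends are at $d_{f,p}$-distance $\lambda_j$. Choose disjoint open sets $O_j$ with $\Gamma_j\subseteq O_j\subseteq B(z_j,R)$. Let $H_n$ be the event that each $O_j$ contains a path of rescaled cost at most $(1+\eta)t_j$ whose ends are at $d_{f,p}$-distance at least $(1-\eta)\lambda_j$.

Subdivide $\Gamma_j$ at points $x_0,x_1,\dots$ with $\rho(x_l,x_{l+1})<\frac12\rho(\Gamma_j,\M\smallsetminus O_j)$, and concatenate minimal paths from $\hat x_l$ to $\hat x_{l+1}$. By \eqref{track}, the resulting path stays in $O_j$. Its rescaled cost is at most $t_j+o(1)$. So every tame sequence with $\rho_n\to\rho$ eventually lies in $H_n$. By independence and Lemma \ref{local}(i), $\PP(\Po_n\in H_n)\le e^{-(\Sigma-o(1))N}$, where
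\[
\Sigma=(1-\eta)^2\sum_jf(z_j)^{p/d}\lambda_j\,J(\kappa t_j/\lambda_j),\qquad\kappa=\frac{(1+\eta)^2}{1-\eta}.
\]
It remains to arrange that $\Sigma>a$.

If $\rho$ is not admissible, some $\rho$-minimizing arc is not rectifiable. Take $\eta=\frac12$. This arc has disjoint small subarcs for which $\Lambda=\sum\lambda_j$ is arbitrarily large, while $\sum t_j$ stays bounded. Jensen's inequality gives $\Sigma\ge c\Lambda J(C/\Lambda)$, which tends to infinity.

If $\rho$ is admissible, monotone convergence gives a finite disjoint union $E$ of rectifiable arcs and an $\eta>0$ such that
\[
(1-\eta)^2\int_Ef^{p/d}J(\kappa v_\rho)\,d\HH^1>a.
\]
Cut each arc of $E$ into $2^m$ pieces $\Gamma_j$ of equal $\HH^1$-measure, and let $m\to\infty$. As step functions on $E$, the ratios $t_j/\HH^1(\Gamma_j)$ converge almost everywhere to $v_\rho$. The ratios $\lambda_j/\HH^1(\Gamma_j)$ converge in measure to $1$, since they are at most $1$ and $\sum\lambda_j\to\HH^1(E)$. By Fatou's lemma, $\Sigma>a$ for large $m$. This persists when the pieces are shortened slightly to make them disjoint.
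\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
For $m\ge2$, fix a finite $1/m$-dense set $\Lambda_m\subseteq\M$. Steps 1 and 2 are omitted when $p>d$, because then $\rho'\le d_{f,p}=\rho$ holds automatically. In that case we only move the $z_i$ so that they are distinct.

\smallskip\noindent\emph{Step 1: a network.} There is a finite family of rectifiable $\rho$-minimizing arcs, with finite pairwise intersections, such that any $x,y\in\Lambda_m$ are joined by a concatenation of these arcs of $\rho$-length $\rho(x,y)$.

To construct it, treat the pairs one at a time. Follow a rectifiable minimizing arc $\Gamma$ from $x$ to $y$. When it first meets an arc $\Gamma'$ of the current family, replace the part of $\Gamma$ between this point and its last point on $\Gamma'$ by the corresponding subarc of $\Gamma'$. This does not change the $\rho$-length. Continue from there with the other arcs of the family. The process ends after finitely many replacements, and the retained pieces of $\Gamma$ meet the old arcs only at their ends. Add these pieces to the family, and subdivide the old arcs at the junctions.

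The union of these networks over all $m$ has volume zero. Move the $z_i$ slightly so that they are distinct and lie outside it.

\smallskip\noindent\emph{Step 2: the shortcuts.} Fix $m$ and let $\eta=1/m$. Cut the network into arcs $\Gamma_j$ with ends $x_j,y_j$. Take them so short that Lemma \ref{local}(ii) applies, that $B(x_j,2|x_j-y_j|)$ contains no $z_i$, and that $f^{p/d}$ varies by a factor at most $1+\eta$ on $\Gamma_j$. Let $t_j$ be the $\rho$-length of $\Gamma_j$, and let $\lambda_j=d_{f,p}(x_j,y_j)\le\HH^1(\Gamma_j)$. Since $\lambda J(t/\lambda)$ is nondecreasing in $\lambda$, Jensen's inequality gives
\[
\lambda_jJ(t_j/\lambda_j)\le\int_{\Gamma_j}J(v_\rho)\,d\HH^1.
\]
For each $j$, require the event of Lemma \ref{local}(ii) with $t=t_j/(1-\eta)$. The product of the probabilities of these events is at least $\exp(-N[(1+\eta)^2\Sh(\rho)+o(1)])$. Joining two consecutive paths has rescaled cost at most $(2\tau_n/r_n)^p=o(1)$. For large $n$, these events therefore imply:
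\begin{enumerate}[(a)]
\item for all $x,y\in\Lambda_m$, there are sample points within $1/m$ of $x$ and $y$ whose $d_{n,p}$-distance is at most $\rho(x,y)+C/m$.
\end{enumerate}

\smallskip\noindent\emph{Step 3: the holes.} View $U_i$ as a subset of $T_{z_i}\M$, choose $R$ with $U_i\subseteq B(0,R-1)$ for all $i$, and put $F_i=B(0,R)\smallsetminus U_i$. Let
\[
W_n=\bigcup_i\big\{x\in B(z_i,Rr_n):\dist\big((x-z_i)/r_n,F_i\big)>1/m\big\}.
\]
The upper limit of $s_n^{-1}n\int_{W_n}f$ is at most the hole energy $b_Z$ of $Z$. So $\XX_n$ misses $W_n$ with probability at least $\exp(-(b_Z+o(1))s_n)$. Require this. Require also a sample point within $r_n/m$ of $z_i+r_ny$, for every $i$ and every $y$ in a fixed finite $1/m$-dense subset of $F_i$. These conditions imply:
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item the set \eqref{blowup} with centre $z_i$ is within Hausdorff distance $C/m$ of $F_i$.
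\end{enumerate}

\smallskip\noindent\emph{Step 4: combining the requirements.} Conditionally on missing $W_n$, the points of $\XX_n$ are independent with density proportional to $f$ on $\M\smallsetminus W_n$. So $\XX_n$ can be coupled to contain a Poisson process of intensity $(1-1/\log n)nf$ on $\M\smallsetminus W_n$, except with probability $\exp(-cn/(\log n)^2)$. This error is negligible, since $s_n\le\sqrt n$. All the remaining requirements are increasing events, and for large $n$ they depend only on points outside $W_n$. Those of Step 3 have probability tending to $1$. Let $A_{n,m}$ be the event that (a) and (b) hold, with (a) omitted when $p>d$. The Harris inequality gives
\[
\liminf_{n\to\infty}s_n^{-1}\log\PP(\XX_n\in A_{n,m})\ge-(1+1/m)^2\,\E(Z).
\]
Set $A_n=A_{n,m_n}$, where $m_n\to\infty$ slowly enough that the lower limit is at least $-\E(Z)$. A tame sequence in $A_n$ has the holes $U_i$ at $z_i$ by (b). Its limit satisfies $\rho'\le\rho$ by (a) and Proposition \ref{structure}(i).
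\end{proof}

\end{document}
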